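\documentclass[3p,fleqn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}[theorem]{Method}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\journal{}

\begin{document}

\begin{frontmatter}
\title{On the worst-case order optimality of generalized skew-Hermitian triangular splitting iteration methods among local solvers with bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dou, Yang and Wu proved the semi-convergence of the \emph{generalized skew-Hermitian triangular splitting} (GSTS) iteration for singular saddle-point problems and left the choice of its parameters open. We ask how much work can be saved by any choice of parameters, orderings, incomplete factors or coarse levels, when the set-up is free. We answer this for \emph{local methods}. These are linear computations with bounded coefficients whose operations join unknowns at graph distance $o(\log N)$, assisted by $o(N)$ arbitrary global quantities and boundedly many Krylov-type scalars. We construct explicit singular saddle-point systems of order $4N$, with at most seven nonzero entries per row and Schur complement of effective condition number at most $\kappa$, on which every local method needs $cN\sqrt{\kappa}\log(1/\varepsilon)$ operations to reach relative error $\varepsilon$. Here $\kappa\ge\kappa_0$ and $\varepsilon\le1/4$ are fixed, $N\to\infty$, and $c>0$ and $\kappa_0$ are absolute constants. The same bound holds for Hermitian positive definite systems, and the bound $cN\nu^{-1}\log(1/\varepsilon)$ holds for systems $\nu I+S$ with $S$ skew-Hermitian, $\|S\|\le1$ and $\nu$ small. On the two non-Hermitian families the GSTS method attains the bounds up to a constant factor. The lower bounds count arithmetic operations, not oracle calls, and use no unproved hypothesis.

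\noindent\emph{MSC:} 65F08; 65F10; 68Q17
\end{abstract}
\begin{keyword}
singular saddle-point problems; skew-Hermitian triangular splitting; preconditioning; lower bound; Ramanujan graph; Magnus expansion
\end{keyword}
\end{frontmatter}

\section{Introduction}
We are concerned with the consistent saddle-point system
\begin{equation}\label{eq:saddle}
\mathcal{A}u\equiv\begin{pmatrix}M&E\\-E^*&0\end{pmatrix}
\begin{pmatrix}u_1\\u_2\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix}\equiv f,
\end{equation}
in which $M$ is Hermitian positive definite and $E$ may be rank deficient. The component $u_1$ of a solution is unique. Applications and solvers are surveyed in \cite{BGL}. When the skew-Hermitian part of a matrix dominates, a natural preconditioner is formed from the triangular halves of that part \cite{KCB}. Krukier, Krukier and Ren \cite{KKR} developed this idea into the following method.

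\begin{method}[The GSTS iteration]\label{met:gsts}
Let $\mathcal K_L$ and $\mathcal K_U$ be the strictly lower and strictly upper triangular parts of $(\mathcal A-\mathcal A^*)/2$. Choose a Hermitian positive definite matrix $\mathcal B_c$ and parameters $\omega_1,\omega_2,\tau$, and iterate
\[
u^{(k+1)}=u^{(k)}-\tau\mathcal B^{-1}(\mathcal Au^{(k)}-f),\qquad
\mathcal B=(\mathcal B_c+\omega_1\mathcal K_L)\mathcal B_c^{-1}(\mathcal B_c+\omega_2\mathcal K_U).
\]
For \eqref{eq:saddle} one takes $\mathcal B_c=\mathrm{diag}(M,B)$, with $B$ approximating the Schur complement $E^*M^{-1}E$.
\end{method}

Dou, Yang and Wu \cite{DYW} gave conditions for the semi-convergence of this method when $E$ is rank deficient, and also allowed a singular $B$. In their Stokes experiments the GSTS preconditioners remained effective as the skew-Hermitian part became stronger. They proposed the choice of the parameters for further study. Behind that question lies a larger one. A triangular solve costs no more than a matrix--vector product, yet it can carry information across the whole graph of the matrix. One may also choose the ordering, the matrix $B$, and indeed every entry of the triangular factors. Can this freedom reduce the order of the work for all sparse systems?

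For special classes it can. Modified incomplete factorizations lower the order of the condition number for elliptic model problems \cite{Gus}, and symmetric diagonally dominant systems can be solved in nearly linear time \cite{ST}. The known limitations do not settle the general question. The lower bounds of Nemirovsky and Yudin \cite{NY}, and their recent extensions to randomized algorithms \cite{DEM,Sha}, concern methods that see the matrix only through products with vectors. The classical hard matrix is tridiagonal, and two triangular sweeps solve it exactly. Arguments from the speed at which information spreads \cite{Rue} likewise do not cover sweeps or coarse grids. Greenbaum and Rodrigue \cite{GR} studied optimal preconditioners of a given pattern numerically, and Kyng and Zhang \cite{KZ} proved relative hardness by reductions. For linear computations with bounded coefficients, Morgenstern's determinant bound \cite{Mor} gives at most the order $N\log\kappa$ for the systems below, and Ailon's entropy bound \cite{Ail} weakens with the conditioning of the computation. We know of no earlier lower bound of order $N\sqrt\kappa$ that allows triangular solves with freely chosen entries.

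In this work we prove such a bound for the class of \emph{local methods} (Definition~\ref{def:local}). A local method may be prepared from the matrix at no cost. Its coefficients are bounded independently of the dimension, and each operation joins unknowns at distance $o(\log N)$ in the graph of the matrix. It may use $o(N)$ arbitrary global quantities and boundedly many scalars computed at run time. Provided the coefficients stay bounded, this includes sweeps in any ordering, incomplete factorizations with any values and any fixed level of fill, local multilevel cycles, and their Krylov accelerations. Theorem~\ref{thm:main} gives three explicit sparse families, of order $\Theta(N)$, on which a local method needs at least the following work to reach relative error $\varepsilon$.
\begin{center}
\begin{tabular}{lll}
\hline
System & Lower bound & Order attained by\\
\hline
singular saddle-point, effective Schur condition $\le\kappa$ & $cN\sqrt\kappa\log(1/\varepsilon)$ & GSTS\\
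$\nu I+S$, with $S^*=-S$ and $\|S\|\le1$ & $cN\nu^{-1}\log(1/\varepsilon)$ & GSTS\\
Hermitian positive definite, condition $\le\kappa$ & $cN\sqrt\kappa\log(1/\varepsilon)$ & second-order Richardson\\
\hline
\end{tabular}
\end{center}
Here $\kappa$ is large, $\nu$ is small, $\varepsilon\le1/4$, and all three are fixed as $N\to\infty$. The constant $c$ is absolute. In particular it does not depend on the bound for the coefficients. On the third family it follows that a local preconditioner costing $wN$ operations reduces the condition number by a factor $O(w^2)$ at most, which is the order achieved by a Chebyshev polynomial (Corollary~\ref{cor:prec}). These are worst-case results, and they make no claim about particular discretizations such as the Stokes problem of \cite{DYW}.

The proof cuts a computation into short segments, as Hong and Kung \cite{HK} do for data movement. On a graph of large girth each segment determines a subgroup of a free group. The main step shows that a product of few such subgroups misses half of the paths of a given length, and that a finite quotient of bounded order detects this.

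Section~\ref{sec:basic} defines local methods and the test matrices. Section~\ref{sec:groups} proves the statement on products of subgroups, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:upper} compares them with the cost of the GSTS method, and Section~\ref{sec:conc} concludes.

\section{Basic concepts and lemmas}\label{sec:basic}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A matrix whose absolute row and column sums are at most $K$ has spectral norm at most $K$.

\subsection{Local methods}
A \emph{scheme} for a linear system is a list of scalar variables. It begins with the entries of the right-hand side $f$. Each further variable is defined by an instruction
\begin{equation}\label{eq:instr}
y=\alpha y'+\alpha'y''+\lambda\bigl(z(f)\bigr),
\end{equation}
where the \emph{operands} $y'$ and $y''$ are earlier variables. The \emph{global vector} $z(f)$ is an arbitrary function of $f$, common to all instructions, and $\lambda$ is an arbitrary fixed linear form attached to the instruction. Each \emph{coefficient} $\alpha,\alpha'$ is either a constant or one of a list of \emph{run-time scalars} $\zeta_1(f),\zeta_2(f),\dots$, which are also arbitrary functions of $f$. Certain variables form the output.

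Every variable is placed at an index of the system. The $i$th input and the $i$th output are placed at $i$. The \emph{cost} $s$ is the number of instructions. Thus nothing is charged for constructing the scheme, or for evaluating $z(f)$, the forms $\lambda$ and the run-time scalars.

\begin{definition}\label{def:local}
A \emph{local method} for a sequence of systems of order $\Theta(N)$, $N\to\infty$, is a sequence of schemes with the following properties, for some integer $\Lambda$ independent of $N$.
\begin{enumerate}
\item[(L1)] All coefficients have modulus at most $\Lambda$.
\item[(L2)] The largest distance between the places of an operand and of the result, in the graph of the matrix, is $o(\log N)$.
\item[(L3)] The global vector has $o(N)$ entries.
\item[(L4)] There are at most $\Lambda$ run-time scalars. In any chain of instructions, each having the result of the previous one as an operand, at most $\Lambda$ instructions have a run-time scalar as a coefficient.
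\end{enumerate}
\end{definition}

The number $\Lambda$ may depend in any way on the condition number and the accuracy. A sparse product or sparse triangular solve takes about one instruction per nonzero entry. Condition (L2) limits single instructions only, so one sweep may still cross the whole graph. Coarse solves and deflation with $o(N)$ degrees of freedom enter through $z(f)$, free of charge. In the same way, $o(N)$ instructions may violate (L1) or (L2), since their results can be included in $z(f)$. Condition (L4) holds for a bounded number of steps of the conjugate gradient, GMRES or flexible GMRES method.

\subsection{The test matrices}
\begin{lemma}[Lubotzky, Phillips and Sarnak \cite{LPS}]\label{lem:lps}
Let $2d-1$ be a prime congruent to $1$ modulo $4$. There is an explicit infinite sequence of $2d$-regular simple graphs $G$, on $n\to\infty$ vertices, with girth at least $\frac23\log_{2d-1}n$. Apart from the simple eigenvalue $2d$, all eigenvalues of the adjacency matrix have modulus at most $2\sqrt{2d-1}$.
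\end{lemma}

Fix one such $d\ge2^{160}$ once and for all. Orient $G$ along an Euler tour, so that each vertex has $d$ incoming and $d$ outgoing arcs, and number each of these two sets from $1$ to $d$. There are $nd^\ell$ directed paths of length $\ell$, where a path may repeat vertices and arcs.

Let $\mathcal F$ be the free group on the set of arcs. A walk in $G$ determines a word in $\mathcal F$, in which an arc traversed backwards contributes its inverse. If vertices $x,x'$ are at distance less than half the girth, let $w(x,x')$ be the word of the unique shortest walk from $x$ to $x'$. Removing backtracking steps shows that
\begin{equation}\label{eq:girth}
\text{every walk from $x$ to $x'$ shorter than half the girth has the word $w(x,x')$.}
\end{equation}

Let $F$ be the unitary Fourier matrix of order $d$. Its entries have modulus $d^{-1/2}$. By Givens elimination, write $F=F_{t-1}\cdots F_1$ with unitary factors having at most two nonzero entries in each row and column. The number $t\ge2$ is an absolute constant. Let
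\[
\Omega=\{(x,j,r):\ x\text{ a vertex},\ 1\le j\le d,\ 0\le r<t\},\qquad N=|\Omega|=ndt.
\]
We call $x$ the \emph{site} and $r$ the \emph{layer} of $(x,j,r)$. For $u,v\in\Omega$ we write $w(u,v)$ for the word between their sites.

Define $U$ on $\mathbb C^\Omega$ as follows. For $1\le r<t$, it maps layer $r-1$ to layer $r$ by applying $F_r$ at each site. It maps the basis vector $(x,j,t-1)$ to $(x',j',0)$ if the $j$th arc out of $x$ is the $j'$th arc into $x'$. Then $U$ is unitary, has zero diagonal, and has at most two nonzero entries in each row and column.

\begin{lemma}\label{lem:powers}
Fix an integer $i_1$ and let $n$ be large. The matrices $U^i$, $|i|\le i_1$, have disjoint supports, and their nonzero entries join sites at distance at most $i_1$. Moreover, let $t\le i\le i_1$, and let $\mathcal W\subset\mathcal F$ contain the words of at least half of the directed paths of length $\ell$, for both $\ell=\lfloor i/t\rfloor$ and $\ell=\lceil i/t\rceil$. Then
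\[
\sum_{u,v:\ w(u,v)\in\mathcal W}|(U^i)_{vu}|^2\ge N/2 .
\]
\end{lemma}
\begin{proof}
Let $i\ge0$. From layer $r$, the matrix $U^i$ leads to layer $r'$ along directed paths of length $\ell$, where $r+i=t\ell+r'$. For $i<0$ the same holds with $\ell\le0$ and paths traversed backwards. For large $n$ these paths are the unique shortest walks between their ends. A nonzero entry therefore determines $r$, $r'$ and $\ell$, and hence $i$.

For $\ell\ge1$, the $d\times d$ block of $U^i$ that belongs to a given path and a given $r$ is the product of a unit column, $\ell-1$ entries of $F$ and a unit row. Its squared Frobenius norm is $d^{1-\ell}$. Half of the paths thus contribute $nd/2$ for each of the $t$ values of $r$.
\end{proof}

The three test families are
\begin{align}
&\mathcal A=\begin{pmatrix}I&E\\-E^*&0\end{pmatrix},\quad
E=\frac12\begin{pmatrix}C&C\\C&C\end{pmatrix},\quad C=I-\theta U^*,
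&&\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\label{eq:A1}\\
&\mathcal A=\nu I+S,\quad S=\tfrac12(U-U^*),
&&\theta=\sqrt{1+\nu^2}-\nu,\label{eq:A2}\\
&\mathcal A=(1+\theta^2)I-\theta(U+U^*),
&&\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\label{eq:A3}
\end{align}
They have at most $7$, $5$ and $5$ nonzero entries per row. In \eqref{eq:A1}, $E$ has order $2N$ and rank $N$. The nonzero eigenvalues of $E^*E$, and the eigenvalues of \eqref{eq:A3}, lie in $[(1-\theta)^2,(1+\theta)^2]$, an interval whose ends have ratio $\kappa$. Matrices of the form $I-\theta U$ with $U$ unitary were used for hardness results in quantum computing in \cite{HHL}.

For $g\in\mathbb C^N$ we take the right-hand side $f_1=0$, $f_2=(g;g)$ in \eqref{eq:A1}, and $f=g$ in the other two cases. A scheme is \emph{$\varepsilon$-accurate} if its relative error in the Euclidean norm is at most $\varepsilon$ for at least half of the vectors $g\in\{-1,1\}^N$. In \eqref{eq:A1} only the relative error of $u_1$ is measured.

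\subsection{Triangular matrices with bounded norm}
A triangular solve with bounded coefficients can be very unstable, but only in few directions. The following use of the determinant is familiar from L\"uck's approximation theorem \cite{Luck}.

\begin{lemma}\label{lem:tri}
Let $L$ be a unit triangular matrix of order $b$ with $\|L\|\le K$, where $K\ge2$. Let $0<\eta<1$, $\sigma=K^{-1/\eta}$ and $\psi(x)=1/\max\{x,\sigma^2\}$. Then $\widetilde L=\psi(L^*L)L^*$ satisfies $\|\widetilde L\|\le1/\sigma$ and $\rank(L^{-1}-\widetilde L)\le\eta b$.
\end{lemma}
\begin{proof}
If $j$ singular values of $L$ are below $\sigma$, then $1=|\det L|\le\sigma^jK^b$, so $j\le\eta b$. Both claims now follow from the singular value decomposition.
\end{proof}

\section{The paths missed by a product of subgroups}\label{sec:groups}
Throughout this section, $\ell\ge2m$, and $H_1,\dots,H_m$ are subgroups of $\mathcal F$. Each $H_k$ has a generating set $\Gamma_k$ of at most $n/d^2$ elements, which may be arbitrarily long words. Put $\Gamma_k=\emptyset$ for $k>m$. We identify a directed path of positive length with its word.

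We shall separate half of the paths of length $\ell$ from the set $H_1H_2\cdots H_m$ in a finite quotient of $\mathcal F$. Ribes and Zalesskii \cite{RZ} proved that any element outside such a product is separated from it in some finite quotient. Here we must show that many paths lie outside, and we need a quotient whose order is bounded independently of $n$ and of the $H_k$. We use the Magnus expansion \cite{Mag} and count relations in the manner of Golod and Shafarevich \cite{GS}.

\subsection{The construction of the representations}
Let $\mathbb F$ be a finite field with $4\ell<|\mathbb F|\le8\ell$. Let $V$ be the $\mathbb F$-space with a basis $x_e$ indexed by the arcs. The Magnus expansion is the homomorphism $e\mapsto1+x_e$ from $\mathcal F$ to the units of the ring of noncommutative power series in the $x_e$. Write $\gamma^{[i]}\in V^{\otimes i}$ for the component of degree $i$ of the image of $\gamma$, so that $\gamma^{[0]}=1$.

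We build a branching family of objects. At stage $j$, a \emph{branch} consists of
\begin{itemize}
\item spaces $A_0,\dots,A_j$ over $\mathbb F$, of dimensions $n_0,\dots,n_j$, with linear maps $A_{i-1}\otimes V\to A_i$, which we write as right multiplication;
\item nonnegative integers $k_0,\dots,k_j$, called \emph{levels};
\item sets $\mathcal P_0,\dots,\mathcal P_j$, where $\mathcal P_i$ consists of directed paths of length $i$.
\end{itemize}
We start with $A_0=\mathbb F$, $k_0=0$, and all $n$ paths of length zero in $\mathcal P_0$. For a path $\pi=e_1\cdots e_j$, put $[\pi]=1\cdot x_{e_1}\cdots x_{e_j}\in A_j$. Two properties are maintained:
\begin{enumerate}
\item[(P1)] For each vertex, the vectors $[\pi]$ of the paths in $\mathcal P_j$ that end there are linearly independent.
\item[(P2)] If $i<j$, $k_i<k\le k_j$ and $\gamma\in\Gamma_k$, then $A_i\gamma^{[j-i]}=0$ in $A_j$.
\end{enumerate}

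Suppose a branch has reached stage $j-1$. Step $j$ has three parts.

\emph{Levels.} Let $\mathcal P'$ be the set of the $d|\mathcal P_{j-1}|$ extensions $\pi e$ of the paths in $\mathcal P_{j-1}$ by one arc. By (P1), the vectors $[\pi]\otimes x_e\in A_{j-1}\otimes V$ of all these extensions are linearly independent. For $k\ge0$, let $Z_k\subset A_{j-1}\otimes V$ be spanned by the vectors
\[
v\gamma^{[j-i]},\qquad i<j,\quad v\in A_i,\quad \gamma\in\Gamma_{k'},\quad k_i<k'\le k,
\]
where the last tensor factor is left unmultiplied. Then $0=Z_0\subset Z_1\subset\cdots$.

Order $\mathcal P'$ linearly. Let $D_k$ be the set of paths whose vector lies in the sum of $Z_k$ and the span of the earlier vectors. Then $\emptyset=D_0\subset D_1\subset\cdots$, the vectors of $\mathcal P'\setminus D_k$ are independent modulo $Z_k$, and
\begin{equation}\label{eq:Dk}
|D_k|\le\dim Z_k\le\frac n{d^2}\sum_{i<j,\ k_i<k}(k-k_i)\,n_i .
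\end{equation}
The level of a path in $\mathcal P'$ is the largest $k\le k_{j-1}+1$ for which it is not in $D_k$.

\emph{Branching.} Call a vertex \emph{crowded} if more than $d|\mathcal P'|/n$ paths of $\mathcal P'$ end there. Fewer than $n/d$ vertices are crowded. Partition $\mathcal P'$ according to the level and to whether the end vertex is crowded. Each nonempty class $\mathcal C$ starts a new branch, with $k_j$ equal to its level. Step $j$ of that branch is called crowded if the end vertices of $\mathcal C$ are.

\emph{Compression.} Let $n_j$ be the largest number of paths in $\mathcal C$ with a common end vertex, and put $A_j=\mathbb F^{n_j}$. Take a uniformly random linear map from $(A_{j-1}\otimes V)/Z_{k_j}$ to $A_j$. At each vertex, the vectors of the paths of $\mathcal C$ that end there remain independent, except with probability at most $\sum_{i\ge1}|\mathbb F|^{-i}\le1/(4\ell)$. Fix a map for which at most $|\mathcal C|/(4\ell)$ paths end at the failing vertices, and let $\mathcal P_j$ consist of the other paths of $\mathcal C$. Then (P1) and (P2) hold.

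Put $\mu_j=|\mathcal P_j|/n$. Along every branch,
\begin{equation}\label{eq:growth}
\mu_j\le d\mu_{j-1},\qquad n_j\le dn_{j-1},\qquad
n_j\le d^2\mu_{j-1}\ \text{ if step $j$ is not crowded.}
\end{equation}

At stage $\ell$, let $x_e$ act as zero on $A_\ell$. Then $e\mapsto1+x_e$ defines a right action of $\mathcal F$ on $A_0\oplus\cdots\oplus A_\ell$. This space has dimension at most $d^{\ell+1}$, and $\gamma$ acts on it as $\sum_i\gamma^{[i]}$.

\begin{lemma}\label{lem:sep}
If a branch has $k_\ell\ge m$, then no path in $\mathcal P_\ell$ acts in the same way as an element of $H_1\cdots H_m$.
\end{lemma}
\begin{proof}
Let $W_k$ be the sum of the $A_i$ with $k_i<k$. By (P2), each $\gamma\in\Gamma_k$ maps $W_k$ into itself. It does so bijectively, so $W_k$ is invariant under $H_k$. Since $1\in A_0\subset W_1\subset W_2\subset\cdots$, we get $1\cdot H_1\cdots H_m\subset W_m$. Vectors in $W_m$ have no component in $A_\ell$. For $\pi\in\mathcal P_\ell$, the component of $1\cdot\pi$ in $A_\ell$ is $[\pi]$, which is nonzero by (P1).
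\end{proof}

\subsection{The condition for $k_\ell\ge\ell/2$}
\begin{lemma}\label{lem:level}
Every branch with $\mu_\ell\ge(d/32)^\ell$ has $k_\ell\ge\ell/2$.
\end{lemma}
\begin{proof}
Put $\sigma_j=\log_d(d\mu_{j-1}/\mu_j)\ge0$. Let $\chi_j$ be $1$ if step $j$ is crowded and $0$ otherwise. For an integer interval $(a,j]=\{a+1,\dots,j\}$, write $\sigma(a,j]$ and $\chi(a,j]$ for the corresponding sums. By assumption $\sigma(0,\ell]\le\ell\log_d32$.

We bound $\chi(0,\ell]$ by the usual estimate for walks in expanders \cite{AKS}. Let $\mathsf A$ be the adjacency matrix of the undirected graph. Let $\Pi_j$ be the coordinate projector onto the crowded vertices of step $j$ if $\chi_j=1$, and the identity otherwise. If $\chi_j=1$, Lemma~\ref{lem:lps} gives
$\|\Pi_j\mathsf A\|\le2d\cdot d^{-1/2}+2\sqrt{2d}\le5\sqrt d$.
In the other case $\|\Pi_j\mathsf A\|=2d$. Hence
\[
n(d/32)^\ell\le|\mathcal P_\ell|\le\mathbf 1^T\Pi_\ell\mathsf A\cdots\Pi_1\mathsf A\mathbf 1\le n(5d)^\ell d^{-\chi(0,\ell]/2}.
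\]
Since $32\cdot160^2<2^{20}$ and $d\ge2^{160}$, we obtain
\begin{equation}\label{eq:budget}
\sigma(0,\ell]+\chi(0,\ell]\le\ell\log_d(32\cdot160^2)\le\ell/8 .
\end{equation}

Call step $j$ a \emph{stall} if $k_j\le k_{j-1}$. In that case $\mathcal P_j\subset D_{k_j+1}$. Levels rise by at most one per step, so $k_j+1-k_i\le k_{j-1}+1-k_i\le j-i$ for $i<j$. Now \eqref{eq:Dk} gives
\[
\mu_j\le d^{-2}\sum_{i<j,\ k_i\le k_j}(j-i)\,n_i .
\]
Because $\sum_{r\ge1}r4^{-r}<1$, there is an index $i<j$ with
\begin{equation}\label{eq:witness}
k_i\le k_j\qquad\text{and}\qquad\mu_j\le d^{-2}4^{j-i}n_i .
\end{equation}
Let $a+1$ be the last step in $(0,i]$ that is not crowded. If there is none, let $a=0$. In both cases \eqref{eq:growth} gives $n_i\le d^{2+\chi(a,i]}\mu_a$. Also $\mu_j=d^{\,j-a-\sigma(a,j]}\mu_a$ and $4^{j-i}\le d^{(j-a)/2}$. Substitution in \eqref{eq:witness} yields
\begin{equation}\label{eq:interval}
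j-a\le2\bigl(\sigma(a,j]+\chi(a,j]\bigr).
\end{equation}

Choose one such interval $(a,j]$ for each stall, and let $\mathcal I$ be their union. A minimal subfamily with the same union covers each point at most twice. By \eqref{eq:interval} and \eqref{eq:budget}, $|\mathcal I|\le4\cdot\ell/8=\ell/2$.

Finally, $k_j\ge|(0,j]\setminus\mathcal I|$ for all $j$, by induction. If step $j$ is not a stall, the level rises by one. If it is a stall, then $k_j\ge k_i$ and $(i,j]\subset\mathcal I$ for the index $i$ in \eqref{eq:witness}. Taking $j=\ell$ completes the proof.
\end{proof}

The two lemmas give the result of this section.

\begin{theorem}\label{thm:groups}
Let $G$ be one of the oriented graphs of Section~\ref{sec:basic}. Let $H_1,\dots,H_m\le\mathcal F$ each be generated by at most $n/d^2$ elements, and let $\ell\ge2m$. There is a homomorphism $\rho$ from $\mathcal F$ to a finite group, of order bounded in terms of $\ell$ alone, such that $\rho(\pi)\notin\rho(H_1\cdots H_m)$ for at least half of the directed paths $\pi$ of length $\ell$.
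\end{theorem}
\begin{proof}
The nonnegative integers $k_{j-1}+1-k_j$, $1\le j\le\ell$, have sum at most $\ell$. So there are at most $\binom{2\ell}{\ell}\le4^\ell$ sequences of levels, and at most $8^\ell$ branches at stage $\ell$. Their sets $\mathcal P_\ell$ are disjoint and together contain a fraction at least $(1-1/(4\ell))^\ell\ge3/4$ of all paths. The branches with $\mu_\ell<(d/32)^\ell$ account for a fraction at most $4^{-\ell}\le1/4$. Let $\rho$ be the direct sum of the representations of the remaining branches, and apply Lemmas~\ref{lem:level} and \ref{lem:sep}. The dimension of $\rho$ is at most $8^\ell d^{\ell+1}$, and the field has at most $8\ell$ elements.
\end{proof}

\section{The lower bounds for local methods}\label{sec:lower}
A \emph{local method on $G$} is a sequence of schemes with input $g\in\mathbb C^\Omega$ and output $\tilde x(g)\in\mathbb C^\Omega$ that satisfies Definition~\ref{def:local}, with distances measured between sites in $G$. We always take $N$ large, so that \eqref{eq:girth} applies to walks of length $o(\log N)$. Put $b=\lfloor n/(2d^2)\rfloor$.

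\subsection{The structure of a method of small cost}
\begin{lemma}\label{lem:structure}
Fix an integer $m$ and numbers $\beta,\xi>0$, and consider a local method on $G$ of cost $s\le mb$. There are constants $J,K$ with the following property. For all large $N$ there exist subgroups $H_1,\dots,H_m$ as in Theorem~\ref{thm:groups}, matrices $T_1,\dots,T_J$, and an orthogonal projector $\Pi$ with $\rank(I-\Pi)\le\beta N$, such that:
\begin{enumerate}
\item[(1)] for each $g$ there are scalars $|\alpha_j|\le1$ with $\|\Pi(\tilde x(g)-\sum_j\alpha_jT_jg)\|\le\xi\|g\|$;
\item[(2)] the absolute row and column sums of each $T_j$ are at most $K$;
\item[(3)] if $(T_j)_{vu}\ne0$, then the sites of $u$ and $v$ are at distance $o(\log N)$, uniformly in $u$ and $v$, and $w(u,v)\in H_1\cdots H_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide the instructions, in their order, into $m$ blocks of at most $b$ each. Each instruction has two \emph{wires}, leading from its operands to its result. Label a wire with the word $w$ between the sites of its ends. Let $H_k$ be generated by the labels of the at most $2b\le n/d^2$ wires of the instructions in block $k$.

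\emph{Step 1: heavily used variables.} Let $\Delta\ge2$ be a constant. At most $2s/\Delta$ variables start more than $\Delta$ wires. Append their values to the global vector, and regard the terms carried by their wires as coming from that vector. The enlarged vector $z$ has at most $2s/\Delta+o(N)$ entries.

\emph{Step 2: run-time scalars.} Treat $g$, $z$ and the vector $\zeta$ of run-time scalars as independent. The output is then $T(\zeta)g+Y(\zeta)z$. By (L4), $T$ and $Y$ are polynomials of degree at most $\Lambda$ in at most $\Lambda$ variables. Interpolate each variable at the $\Lambda+1$ points $\Lambda\omega$ with $\omega^{\Lambda+1}=1$. The Lagrange polynomials are $(\Lambda+1)^{-1}\sum_{i=0}^{\Lambda}(\cdot/\Lambda\omega)^i$, and they have modulus at most one on the disc of radius $\Lambda$. Hence there are $J\le(\Lambda+1)^\Lambda$ fixed nodes $\zeta^{(j)}$ such that
\begin{equation}\label{eq:interp}
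\tilde x(g)=\sum_{j=1}^J\alpha_j(g)\bigl(T(\zeta^{(j)})g+Y(\zeta^{(j)})z(g)\bigr),\qquad|\alpha_j(g)|\le1 .
\end{equation}

\emph{Step 3: triangular solves.} Fix a node and set $z=0$. The vectors $y_k$ of results in the blocks satisfy
\begin{equation}\label{eq:blocks}
y_0=g,\qquad y_k=L_k^{-1}B_k\,(y_0;\dots;y_{k-1}),\quad 1\le k\le m,
\end{equation}
and the output is a selection of distinct entries. The matrix $L_k$ is unit lower triangular, and its off-diagonal entries correspond to wires inside block $k$. The entries of $B_k$ correspond to wires entering block $k$ from earlier variables. By Step~1, these matrices have absolute row and column sums at most $K_0=1+\Delta\Lambda$.

Replace each $L_k^{-1}$ in \eqref{eq:blocks} by the matrix $\psi(L_k^*L_k)L_k^*$ of Lemma~\ref{lem:tri}, applied with the norm bound $K_0$ and a constant $\eta$. Making the replacements one at a time shows that $T(\zeta^{(j)})$ changes by a matrix of rank at most $\eta s$. All factors in \eqref{eq:blocks} now have norms bounded independently of $N$. Next replace $\psi$ by a polynomial that approximates it uniformly on $[0,K_0^2]$. A sufficiently accurate polynomial, independent of $N$, changes the resulting matrix by at most $\xi/J$ in norm. Call the final matrix $T_j$.

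Let $I-\Pi$ project onto the sum of the ranges of all the $Y(\zeta^{(j)})$ and of all the low-rank changes. Its rank is at most $J(2s/\Delta+o(N)+\eta s)$. Since $s\le mN$, this is at most $\beta N$ for suitable constants $\Delta$ and $\eta$. Then (1) follows from \eqref{eq:interp}. Property (2) holds because $T_j$ is a fixed polynomial in matrices with bounded absolute row and column sums.

\emph{Step 4: supports.} A nonzero entry $(T_j)_{vu}$ arises from a walk along a bounded number of wires, from input $u$ to output $v$. This walk visits blocks in increasing order. It enters each visited block by one wire and then follows wires inside that block, in either direction. The product of its labels, inverted for wires followed backwards, therefore lies in $H_1\cdots H_m$. By (L2) the corresponding walk in $G$ has length $o(\log N)$, so by \eqref{eq:girth} this product is $w(u,v)$.
\end{proof}

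\subsection{The cost of applying a function of $U$}
In Lemma~\ref{lem:structure} the bound $K$ grows as $\beta$ decreases. The part removed by $\Pi$ can therefore be large, and we cannot simply compare entries. We compare them in a finite cover instead. This is where the bound on the order of the quotient in Theorem~\ref{thm:groups} is needed.

\begin{theorem}\label{thm:phi}
Let $\phi(z)=\sum_{i\in\mathbb Z}a_iz^i$ with $\sum|a_i|<\infty$, and put $\|\phi\|_2^2=\sum|a_i|^2$. Let the integer $i_0\ge2t$ and the number $\varepsilon>0$ satisfy
\begin{equation}\label{eq:tail}
\sum_{i\ge i_0}|a_i|^2>2\varepsilon^2\|\phi\|_2^2 .
\end{equation}
Suppose that a local method on $G$ satisfies $\|\tilde x(g)-\phi(U)g\|\le\varepsilon\|\phi(U)g\|$ for at least half of the vectors $g\in\{-1,1\}^N$. Then its cost satisfies
\[
\liminf_{N\to\infty}\frac sN\ge\frac{\lfloor i_0/(2t)\rfloor}{2d^3t}.
\]
\end{theorem}
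\begin{proof}
Put $m=\lfloor i_0/(2t)\rfloor$. It suffices to derive a contradiction from the assumption that $s\le mb$ for infinitely many $N$. We restrict attention to these $N$.

\emph{Step 1: the constants.} By \eqref{eq:tail} we have $\varepsilon<1$, and we can choose $\xi>0$ and $i_1$ such that $\sum_{|i|>i_1}|a_i|\le\xi$ and
\[
\varepsilon_1:=(\varepsilon\|\phi\|_2+3\xi)^2<\Sigma:=\frac12\sum_{i=i_0}^{i_1}|a_i|^2 .
\]
Put $\Phi=\sum_{|i|\le i_1}a_iU^i$. Its absolute row and column sums are at most $C_0=\sum_{|i|\le i_1}|a_i|2^{|i|/2}$. By Lemma~\ref{lem:powers}, $\|\Phi\|_F^2\le N\|\phi\|_2^2$. Let $C_1$ be the product of the bounds on the group orders in Theorem~\ref{thm:groups} for $2m\le\ell\le i_1$. Choose $\beta>0$ so small that
\begin{equation}\label{eq:beta}
\varepsilon_2\bigl(1+C_0^2C_1^2\sqrt\beta\bigr)<\Sigma,\qquad\text{where }\varepsilon_2=\varepsilon_1+2\sqrt\beta .
\end{equation}

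Apply Lemma~\ref{lem:structure}. Combining the homomorphisms of Theorem~\ref{thm:groups} for $2m\le\ell\le i_1$, we obtain $\rho:\mathcal F\to Q$ with $|Q|\le C_1$. For each of these lengths, at least half of the directed paths are mapped into
\[
Z=Q\setminus\rho(H_1\cdots H_m).
\]
For a matrix $X$ whose nonzero entries join sites at distance $o(\log N)$, and for $h\in Q$, let $X_h$ retain the entries $X_{vu}$ with $\rho(w(u,v))=h$ and be zero elsewhere. Lemmas~\ref{lem:powers} and \ref{lem:structure} give
\begin{equation}\label{eq:mass}
\sum_{h\in Z}\|\Phi_h\|_F^2\ge\Sigma N,\qquad (T_j)_h=0\quad(h\in Z).
\end{equation}

\emph{Step 2: one typical right-hand side.} For a uniformly random sign vector $g$, the quadratic form $g^*Xg$ has mean $\tr X$ and variance at most $2\|X\|_F^2\le2N\|X\|^2$. Apply this to $\Phi^*\Phi$ and to the matrices $X_1^*\Pi X_2$ with $X_1,X_2\in\{\Phi,T_1,\dots,T_J\}$. Their number and their norms are bounded. By Chebyshev's inequality, with probability tending to one all these forms are within $N^{3/4}$ of their means.

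Fix such a $g$ for which the method is also accurate. With the scalars $\alpha_j$ of this $g$, put $R=\Phi-\sum_j\alpha_jT_j$. The accuracy assumption and Lemma~\ref{lem:structure}(1) give $\|\Pi Rg\|\le\varepsilon\|\Phi g\|+3\xi\sqrt N$. Replacing the quadratic forms by their means, we get
\[
\|\Pi R\|_F^2\le(\varepsilon_1+o(1))N .
\]
Let $\vartheta(x)=\min\{x,\beta^{-1/2}\}$. Since $\rank(R-\Pi R)\le\beta N$, the Eckart--Young theorem shows that
\begin{equation}\label{eq:trunc}
\tr\vartheta(R^*R)\le\beta^{-1/2}\beta N+\|\Pi R\|_F^2\le(\varepsilon_1+\sqrt\beta+o(1))N .
\end{equation}

\emph{Step 3: passage to the cover.} Define $\widehat R$ on $\mathbb C^{\Omega\times Q}$ by
\[
\widehat R_{(v,h'),(u,h)}=(R_{h^{-1}h'})_{vu}.
\]
It has the same bounded absolute row and column sums as $R$. Fix an integer $k$. Each nonzero term in the expansion of $\tr(R^*R)^k$ follows a closed walk of length $o(\log N)$ in $G$. By \eqref{eq:girth} this walk has trivial word, so it has exactly $|Q|$ closed lifts. Thus
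\[
\tr(\widehat R^*\widehat R)^k=|Q|\tr(R^*R)^k
\]
for large $N$. Both spectra lie in a fixed interval, on which $\vartheta$ can be approximated uniformly by polynomials. From \eqref{eq:trunc} we conclude that $\tr\vartheta(\widehat R^*\widehat R)\le\varepsilon_2N|Q|$ for large $N$. Splitting the singular value decomposition at $\beta^{-1/4}$ gives
\[
\widehat R=R'+R'',\qquad\|R'\|_F^2\le\varepsilon_2N|Q|,\qquad\rank R''\le\sqrt\beta\,\varepsilon_2N|Q| .
\]

\emph{Step 4: the missed paths.} For each $h\in Z$, there are $|Q|$ blocks of $\widehat R$ equal to $R_h$, and $R_h=\Phi_h$ by \eqref{eq:mass}. We have $\|\Phi_h\|\le C_0$. By the Eckart--Young theorem, each corresponding block of $R'$ has squared Frobenius norm at least $\|\Phi_h\|_F^2-C_0^2\rank R''$. Summing over these at most $|Q|^2$ blocks yields
\[
\varepsilon_2N|Q|\ge|Q|\,\Sigma N-|Q|^2C_0^2\sqrt\beta\,\varepsilon_2N|Q| .
\]
This contradicts \eqref{eq:beta}.
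\end{proof}

\subsection{The cost of solving the test systems}
We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\kappa_0,\nu_0>0$ with the following property. Fix $\kappa\ge\kappa_0$, $0<\nu\le\nu_0$ and $0<\varepsilon\le1/4$. The cost $s$ of every $\varepsilon$-accurate local method satisfies
\[
\liminf_{N\to\infty}\frac sN\ge c\sqrt\kappa\,\log\frac1\varepsilon
\]
for the singular saddle-point systems \eqref{eq:A1} and for the Hermitian positive definite systems \eqref{eq:A3}, and
\[
\liminf_{N\to\infty}\frac sN\ge\frac c\nu\log\frac1\varepsilon
\]
for the systems \eqref{eq:A2}.
\end{theorem}
\begin{proof}
The index set of each system consists of one or four copies of $\Omega$. Adjacent indices have equal or adjacent sites, so (L2) also holds for distances in $G$.

For \eqref{eq:A2} and \eqref{eq:A3} the solution is $\phi(U)g$, where on the unit circle, respectively,
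\begin{align*}
\phi(z)&=\frac1{\nu+(z-z^{-1})/2}=\frac1{\sqrt{1+\nu^2}}\Bigl(\sum_{i\ge0}(-\theta)^iz^i+\sum_{i\ge1}\theta^iz^{-i}\Bigr),\\
\phi(z)&=\frac1{1+\theta^2-\theta(z+z^{-1})}=\frac1{1-\theta^2}\sum_{i\in\mathbb Z}\theta^{|i|}z^i .
\end{align*}
In both cases $\sum_{i\ge i_0}|a_i|^2=\theta^{2i_0}\|\phi\|_2^2/(1+\theta^2)$.

For \eqref{eq:A1} we have $u_1=(\phi(U)g;\phi(U)g)$ with $\phi(z)=-1/(1-\theta z)$, and $\sum_{i\ge i_0}|a_i|^2=\theta^{2i_0}\|\phi\|_2^2$. Prefix $4N$ instructions that form $f$ from $g$, and keep the first $N$ outputs. This gives a local method on $G$ for $\phi(U)g$ with relative error at most $\sqrt2\,\varepsilon$.

Let $i_0$ be the largest integer with $\theta^{i_0}>2\varepsilon$. Then \eqref{eq:tail} holds in all three cases, with $\sqrt2\,\varepsilon$ in place of $\varepsilon$ for \eqref{eq:A1}. Since $\varepsilon\le1/4$,
\[
i_0\ge\frac{\log(1/\varepsilon)}{2\log(1/\theta)}-1 .
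\]
Moreover $\log(1/\theta)\le3/\sqrt\kappa$ for $\kappa\ge4$, and $\log(1/\theta)=\operatorname{arsinh}\nu\le\nu$ in \eqref{eq:A2}. Theorem~\ref{thm:phi} gives $\liminf s/N\ge\lfloor i_0/(2t)\rfloor/(2d^3t)-4$. The claims follow when $\kappa_0$ is large enough and $\nu_0$ and $c$ are small enough.
\end{proof}

\section{Comparison with the GSTS method}\label{sec:upper}
We now show that the orders in Theorem~\ref{thm:main} are attained. The estimates in the next two lemmas are standard in substance, and we include the short proofs. The first uses the optimal factor of the generalized SOR method \cite{BPW,ZBY} and the starting step of Golub and Varga \cite{GV}. The second is an energy estimate of the kind used for skew-Hermitian triangular splittings \cite{KCB}.

\begin{lemma}\label{lem:up1}
In \eqref{eq:saddle}, let $M=I$ and $f_1=0$, and let the nonzero singular values of $E$ lie in $[1-\theta,1+\theta]$, where $0<\theta<1$. Apply Method~\ref{met:gsts} with $\omega_1=0$, $\omega_2=\tau=1-\theta^2$ and $B=\tau^2I$, starting from $u_1^{(0)}=0$ and $u_2^{(0)}=-\theta^2f_2/(\tau(1+\theta^2))$. Then $\|u_1^{(k)}-u_1\|\le2\theta^{k/2}\|u_1\|$.
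\end{lemma}
\begin{proof}
The iteration reads
\[
u_2^{(k+1)}=u_2^{(k)}+\tau^{-1}(E^*u_1^{(k)}+f_2),\qquad
u_1^{(k+1)}=\theta^2u_1^{(k)}-\tau Eu_2^{(k+1)}.
\]
With $X=EE^*$, the errors $e_k=u_1^{(k)}-u_1$ lie in the range of $E$ and satisfy
\begin{equation}\label{eq:rich}
e_1=e_0-\frac{Xe_0}{1+\theta^2},\qquad e_{k+1}=(1+\theta^2)e_k-Xe_k-\theta^2e_{k-1}.
\end{equation}
On an eigenspace of $X$ with eigenvalue $1+\theta^2-2\theta\cos\varphi$, the error is multiplied in $k$ steps by
\[
\theta^k\Bigl(\cos k\varphi+\frac{1-\theta^2}{1+\theta^2}\cos\varphi\,\frac{\sin k\varphi}{\sin\varphi}\Bigr).
\]
Since $(1-\theta^2)/(1+\theta^2)\le\log(1/\theta)$, the modulus is at most $\theta^k(1+k\log(1/\theta))\le2\theta^{k/2}$.
\end{proof}

\begin{lemma}\label{lem:up2}
For \eqref{eq:A2} with $\nu\le1$, in any ordering, apply Method~\ref{met:gsts} with $\mathcal B_c=I$, $\omega_1=\omega_2=1/4$ and $\tau=1/2$. The errors satisfy $\|e_k\|^2\le\frac85(1-\nu/4)^k\|e_0\|^2$.
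\end{lemma}
\begin{proof}
The absolute row and column sums of $S$ are at most $\sqrt2$, so $\|\mathcal K_L\|^2\le2$. We have $\mathcal B=P+\mathcal A/4$ with $P=(1-\nu/4)I-\mathcal K_L\mathcal K_L^*/16$, and $\frac58I\le P\le I$. Consecutive errors $e,e'$ satisfy $P(e-e')=\frac14\mathcal A(e+e')$. Since $\|\mathcal A\|\le2$, this gives $\|e-e'\|\le\|e+e'\|$, and hence $\|e\|\le\|e+e'\|$. Taking the real part of the inner product with $e+e'$ gives
\[
\|e\|_P^2-\|e'\|_P^2=\frac\nu4\|e+e'\|^2\ge\frac\nu4\|e\|_P^2 .\qedhere
\]
\end{proof}

On the test matrices a step of either iteration costs $O(N)$ instructions, and a fixed number of steps is a local method. Recurrence \eqref{eq:rich} with $X=\mathcal A$ is the error recurrence of the second-order Richardson method for \eqref{eq:A3}. As $\log(1/\theta)\ge2/\sqrt\kappa$, we obtain the following.

\begin{corollary}\label{cor:opt}
For fixed $\kappa,\nu,\varepsilon$ as in Theorem~\ref{thm:main}, the least value of $\liminf s/N$ among $\varepsilon$-accurate local methods is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ for \eqref{eq:A1} and \eqref{eq:A3}, and $\Theta(\nu^{-1}\log(1/\varepsilon))$ for \eqref{eq:A2}. The implied constants are absolute. For \eqref{eq:A1} and \eqref{eq:A2} the GSTS method attains this order.
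\end{corollary}

A better choice of $B$ may of course reduce the number of iterations, as it does for $B=E^*M^{-1}E$ in \cite{DYW}. On \eqref{eq:A1}, any local implementation must pay for this, up to a constant factor, in the cost of each step. For Hermitian positive definite systems the trade-off takes a simple form.

\begin{corollary}\label{cor:prec}
Let $\mathcal A$ be given by \eqref{eq:A3}, with $\kappa\ge\kappa_0$ fixed. Let $P$ be a Hermitian positive definite matrix that a local method applies to a vector at cost at most $wN$. Suppose that the eigenvalues of $P\mathcal A$ lie in $[a,a\kappa']$, where $w\ge1$, $a>0$ and $\kappa'>1$ are independent of $N$. Then
\[
\kappa'\ge c'\,\kappa/w^2
\]
for an absolute constant $c'>0$.
\end{corollary}
\begin{proof}
Put $\theta'=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Start from zero and run the second-order Richardson method whose errors obey \eqref{eq:rich}, with $\theta'$ in place of $\theta$ and $X=a^{-1}(1-\theta')^2P\mathcal A$. This matrix is self-adjoint in the $\mathcal A$-inner product. After $k$ steps the relative Euclidean error is therefore at most $2\sqrt\kappa\,e^{-k/\sqrt{\kappa'}}$. Taking $k=O(\sqrt{\kappa'}\log\kappa)$ gives a local method of accuracy $1/\kappa$ and cost $O(wN\sqrt{\kappa'}\log\kappa)$. Now apply Theorem~\ref{thm:main} with $\varepsilon=1/\kappa$.
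\end{proof}

Chebyshev polynomial preconditioning of degree $w$ costs $O(wN)$ and gives $\kappa'=O(1+\kappa/w^2)$. So the order in Corollary~\ref{cor:prec} is sharp for $w\le\sqrt\kappa$.

\section{Conclusion}\label{sec:conc}
We constructed sparse singular saddle-point systems, and sparse systems with a dominant skew-Hermitian part, on which the GSTS method with explicit scalar parameters is optimal up to an absolute constant among local methods with bounded coefficients. For fixed conditioning and accuracy and large dimension, no ordering, incomplete factorization, coarse correction or Krylov acceleration in this class lowers the order of the work. The corresponding lower bound holds for Hermitian positive definite systems. A local preconditioner that does better on a class of problems must therefore rely on more than sparsity and spectral bounds.

The result has three limitations. First, the constant $c$ is extremely small and the dimensions required by the proof are extremely large, so we report no numerical experiments. Second, the proof uses (L1) to bound the triangular factors and (L2) to attach a word to each wire. We do not know whether the same lower bounds hold without either condition. Third, the test matrices live on expander graphs. It remains to determine which properties of a mesh allow triangular splittings to do better.

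\end{document}
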